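# Near-Optimal Age of Information in Trees of Gateways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors update a monitor through a tree of gateways. A gateway forwards all that it has collected in one transmission. The links share one channel, and transmissions take independent random times and cannot be interrupted. We ask how closely the minimum weighted average age, over all causal policies, can be approached in polynomial time. For distributions given as finite tables, we obtain a polynomial-time approximation scheme whenever each route to the monitor consists of a bounded number of runs of identically distributed links. This covers trees of bounded depth with arbitrary links, and trees of any depth with identical links. In particular, it solves to any fixed accuracy the heterogeneous single-gateway problem of Banik, Kaul and Sujit.

The scheme also applies to any tree whose nodes have comparable weights and comparable transmission time moments. For every tree, and all distributions of finite variance, a square-root formula gives the minimum age up to universal constant factors.

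## I. Introduction

Sensor data often reaches a monitor in stages. A cluster head collects it from devices, an access point collects it from cluster heads, and a backhaul link delivers it. Each stage can merge many updates into one transmission. Waiting to merge saves channel time, but the waiting updates grow older. On a shared channel, every such choice also delays all other sensors.

Banik, Kaul and Sujit [1] posed the problem of minimizing the age of information (AoI) over all causal policies when there is one gateway. They studied policies that send to the monitor after every $s$ polls. Within this class, they proved that maximum age first is optimal for identically distributed sensors. For non-identical sensors they proposed a heuristic.

Here we treat the unrestricted problem, on trees of gateways. Say that a tree has $D$ *tiers* if every route to the monitor splits into at most $D$ runs of identically distributed links. The network of [1] has two tiers. For fixed $D$ and $\varepsilon$, and distributions given as finite tables, we compute in polynomial time a policy whose AoI is within a factor $1+\varepsilon$ of the optimum. Weights, means and variances may differ by arbitrary factors. The benchmark includes policies that react to every observed transmission time.

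Three features make the problem hard. Frequently updated sensors need a schedule that adapts to random delays. Rarely updated sensors occupy unboundedly many time scales, and their gateways may need bursts of channel time. Finally, the links of a route must transmit in order, so channel time cannot be handed out as an unordered resource. We plan the fastest scale with a decision tree and pass a vector of spare channel time from each scale to the next. We then show that, at a suitable resolution, respecting the order of links costs almost nothing.

Constant-factor guarantees are known for several single-hop models [2], [3]. Recent work on non-preemptive updates of unequal length gives an index heuristic [4]. Optimal policies for a symmetric relay network appear in [5]. Chen et al. [6] give a 40-approximation for a freshness objective on trees, with unit-time calls that may run in parallel. A star with deterministic times corresponds to data broadcast, which is strongly NP-hard for unequal lengths [7] and has an approximation scheme for equal lengths [8]. Segev [9] gives an approximation scheme for joint replenishment, which has shared setup costs but neither a shared channel nor random durations. We know of no earlier approximation scheme for age with aggregating gateways.

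Several of our tools are borrowed. Nested power-of-two periods come from lot sizing [10], [11], and a related repetition of schedules is used in [6]. Reserving a small share of the channel for a simple schedule follows [8]. Decision trees over blocks of small random jobs come from stochastic knapsack [12], [13]. We also use shifting [14] and the energy-increment argument familiar from regularity lemmas.

Section II gives the model. Section III bounds the minimum age on every tree. Section IV states the main result, Theorem 2, and describes the policy. Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

The network is a tree rooted at the monitor, with other nodes $1,\dots,n$. Link $v$ joins node $v$ to its parent. The *route* $P_v$ lists the links from $v$ to the monitor in order. Node $v$ has weight $w_v\ge0$, where $\sum_v w_v=1$. A node is a sensor if $w_v>0$ and a gateway if it has children. It may be both.

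When link $v$ transmits, node $v$ sends the newest update that it holds from each descendant. A sensor adds its own update, stamped with the start time. The transmission takes a time $X_v>0$, independent of everything before it, with
$$\mu_v=E[X_v],\qquad \nu_v=E[X_v^2]<\infty .$$

Exactly one transmission is in progress at any time. When it ends, a *policy* chooses the next link using the past and private randomness. As in [1], there is no idling. To allow waiting in multiples of a fixed time, attach to the monitor a leaf of weight zero with that transmission time.

Let $\Delta_i(t)$ be the age of sensor $i$ at the monitor, with $\Delta_i(0)=0$. The AoI of a policy $\pi$ and the optimal AoI are
$$\bar\Delta^\pi=\limsup_{T\to\infty}\frac1T E\int_0^T\sum_i w_i\Delta_i(t)\,dt,\qquad \bar\Delta^*=\inf_\pi\bar\Delta^\pi .$$
The network of [1] has one gateway of weight zero, whose children are sensors of equal weight.

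In statements about running time, the weights are rational and each distribution is a finite table of rational values and probabilities. Constants hidden by $O(\cdot)$ are universal. Terms $o(T)$ may depend on everything except $T$.

## III. Average Age of the Network

A sequence of transmissions *serves* sensor $i$ if it contains $P_i$ as a subsequence. Call a pair of instants $s<t$ *unserved* if the transmissions lying wholly in $[s,t]$ do not serve $i$. Then $\Delta_i(t)$ is the measure of the set of $s\in[0,t]$ for which $(s,t)$ is unserved. The area under $\Delta_i$ is therefore the measure of the unserved pairs.

A link is *useful* if it lies on the route of a sensor. For a positive vector $a$, define
$$\Gamma(a)=\min_p\Big(\sum_v w_vp_v\Big)^{1/2}\Big(\sum_v a_v/p_v\Big)^{1/2}.$$
The sums run over useful links, and $p>0$ must be nondecreasing away from the monitor. This is the classical nested lot-sizing relaxation. It is solved in polynomial time by a partition into connected clusters $C$ [10]. On each cluster $p$ is proportional to $\sqrt{a(C)/w(C)}$, where $a(C)$ and $w(C)$ are sums over $C$. Thus $\Gamma(a)=\sum_C\sqrt{w(C)a(C)}$.

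**Theorem 1.** *For every tree and all distributions of finite variance, let*
$$\Phi=\Gamma(\mu)^2+\Gamma(\nu)+\min_v \nu_v/\mu_v .$$
*Then $\Phi/6\le\bar\Delta^*\le C_0\Phi$ for a universal constant $C_0$.*

The proof is in Appendix A. It uses three notions that we also need later.

*Scales.* Choose a rational time unit in which $1/2\le\Phi\le1$. Take minimizers $p$ for $\Gamma(\mu)$ and $p'$ for $\Gamma(\nu)$, scaled so that $\sum\mu_v/p_v$ and $\sum\nu_v/p'_v$ lie in $[1/2,1]$. The *scale* $\sigma_v$ is the least power of two that is at least $\max\{1,p_v,p'_v\}$. Links that are not useful have $\sigma_v=\infty$. Put $V_j=\{v:\sigma_v\le2^j\}$ and $m_j=\sum_{v\in V_j}(\mu_v+\nu_v)$. Each $V_j$ contains the routes of its members, and
$$\sum_{i\text{ sensor}} w_i\sigma_i=O(1),\qquad \sum_{j\ge0}m_j2^{-j}=O(1).\tag{1}$$

*Capped cost.* Give sensor $i$ a cap $c_i\ge1$. A *run* is a sequence of steps, each a possibly empty group of consecutive transmissions. A *clock* $Y$ assigns a length $Y_k\ge0$ to step $k$. If $\kappa$ is the last step such that steps $\kappa,\dots,k-1$ serve $i$, put
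$$g^Y_{i,k}=\min\{c_i,\;Y_\kappa+\dots+Y_{k-1}\}.$$
Put $g^Y_{i,k}=c_i$ if there is no such step. The *capped area* is $Q_i(Y)=\sum_kY_kg^Y_{i,k}$. We also charge a *fee* $\nu_v/2$ for each transmission of $v$. The capped cost of a policy is
$$\Psi(\pi)=\limsup_{T\to\infty}\frac1T E\Big[\sum_iw_iQ_i(Y)+\text{fees}\Big],$$
where the steps are the single transmissions that start before $T$, and $Y$ is the true clock.

*Sweeps.* A *sweep* of a set of links transmits each once, children before parents. For each nonempty $V_j$, up to the largest finite scale, choose a period $\alpha_j\ge2^j$. Lay a sweep of $V_j$ periodically along the time axis, giving link $v$ a share of the period proportional to $\mu_v$. Shift these patterns by independent uniform phases. A link is *due* at the start of its share. For $\sigma_i=2^j$, set $c_i=2\alpha_j$. Also set
$$\bar c=\sum_iw_ic_i,\qquad \rho=\sum_jm_j/\alpha_j .$$

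The policy $\pi^+$ runs $\pi$ and inserts further transmissions, during which the time of $\pi$ stands still. After a transmission that occupies $[t_k,t_{k+1})$ in the time of $\pi$, it inserts all links due in that interval, in order of due time.

**Lemma 1.** *Every policy satisfies $\Psi(\pi)\le\bar\Delta^\pi$ and*
$$\bar\Delta^{\pi^+}\le(1+2\rho)\Psi(\pi)+\rho^2\bar c+\rho/2 .$$

## IV. Plan by Time Scale, Then Add Sweeps

**Theorem 2.** *Fix $\varepsilon>0$ and an integer $D\ge1$. Consider networks, with distributions given as finite rational tables, that satisfy either of the following.*

*(i) The tree has $D$ tiers.*

*(ii) $\max_vw_v\le D\min_vw_v$ and $\max_v\nu_v\le D\min_v\mu_v^2$.*

*In time polynomial in the input length, one can compute a randomized causal policy $\pi$ with $\bar\Delta^\pi\le(1+\varepsilon)\bar\Delta^*$. Each of its decisions takes polynomially many arithmetic operations and random draws.*

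**Corollary 1.** *For such tables and arbitrary weights, there is a polynomial-time approximation scheme for the heterogeneous single-gateway network of [1], for trees of any fixed depth, and for all trees with identically distributed links.*

These networks have two tiers, boundedly many tiers, and one tier, respectively. Theorem 2 is proved in Appendix B. We now construct the policy. It suffices to obtain the factor $1+O(\varepsilon)$ when $\varepsilon$ is a small power of $1/2$.

### A. Types and Blocks

Set
$$\gamma=\varepsilon^4,\quad \eta=\gamma^4,\quad K_1=(\gamma^{-5}+1)^{\gamma^{-2}},\quad \eta_0=\eta^2/K_1 .$$
The *rounded duration* of link $v$ is $\tilde X_v=\zeta_v\min\{X_v,1/\gamma\}$, and its *mass* is $s_v=E[\tilde X_v]$. If $E\min\{X_v,1/\gamma\}<\eta_0$, the link is *fine* and $\zeta_v=1$. Otherwise it is *coarse*, and $\zeta_v\in[1-\gamma,1]$ rounds its mass down to a multiple of $\gamma\eta_0$. We have
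$$0\le X_v-\tilde X_v\le\gamma(X_v+X_v^2).\tag{2}$$

The *jump* of a transmission is $J_v=\gamma\lfloor\tilde X_v/\gamma\rfloor$. For $1\le h\le\gamma^{-2}$, let $\theta_{v,h}$ be $P[J_v=h\gamma]/s_v$ rounded down to a multiple of $\eta$. Since $\sum_hh\gamma\theta_{v,h}\le1$, there are at most $K_1$ vectors $\theta_v$.

The *type* $\tau$ of a fine link is $\theta_v$, and its *unit* is $\eta_0$. The type of a coarse link is $(\theta_v,s_v)$, and its unit is $s_v$. Identically distributed links have the same type. There are at most $K=K_1(1+\gamma^{-2}/\eta_0)$ types. Vectors below are indexed by the types that occur, and $|\cdot|$ is the $\ell_1$ norm. The *load* of a list of links is its vector of total masses by type.

We split the fee of a link $v$ of type $\tau$ as $\nu_v/2=\beta_\tau s_v+\varphi_v$, where
$$\beta_\tau=\min\Big\{\gamma^{-3},\ \min_{u\text{ of type }\tau}\frac{\nu_u}{2s_u}\Big\}.$$
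Thus $\varphi_v\ge0$. A type is *cheap* if $\beta_\tau<\gamma^{-3}$. It then has a link with $\varphi_v=0$, which we call its *filler*.

A *block* is a pair $(z',z'')$ of nonnegative vectors whose entries are multiples of the units. Its total $z=z'+z''$ must be nonzero. It must either satisfy $|z|\le2\eta$ or be a single unit of one coarse type. The block has a random *model jump* $J^*$ and *model length* $Y^*$, defined by
$$P[J^*=h\gamma]=\sum_\tau z_\tau\theta_{\tau,h}\quad(h\ge1),\qquad Y^*=|z|+J^*-E[J^*].$$
These probabilities sum to at most one, and $J^*=0$ otherwise. We have $E[Y^*]=|z|\le1/\gamma$ and $0\le Y^*\le2/\gamma$.

### B. Bands

Let $W$ be the least power of two that is at least $D^2K/\gamma^{10}$. Set
$$G=W^{2W},\qquad R=G^{2/\varepsilon},\qquad H_b=G^{2u+1}R^b\quad(b\ge0),$$
where $u\in\{1,\dots,1/\varepsilon\}$. A *gap* is an interval $(H_b/G,\,GH_b]$. Different values of $u$ give disjoint unions of gaps. Choose $u$ so that the scales in gaps contribute $O(\varepsilon)$ to both sums in (1).

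Take $\alpha_j=2^j$ if $2^j$ lies in a gap, and $\alpha_j=2^j/\varepsilon$ otherwise. A *gap sensor* is one whose scale lies in a gap. Then
$$\rho=O(\varepsilon),\qquad \bar c=O(1/\varepsilon),\qquad \sum_{\text{gap sensors}}w_ic_i=O(\varepsilon).\tag{3}$$

Let $U_b=\{v:\sigma_v\le H_b/G\}$. *Band* $0$ is $U_0$, and band $b\ge1$ is $U_b\setminus U_{b-1}$. Let $B\ge1$ be least such that $U_B$ contains all useful links. It is polynomially bounded in the input length.

Put $H=H_0/\sqrt G$. A *frame* is a sequence of blocks that ends as soon as $\sum|z|\ge H$. A *level-0 interval* consists of $\sqrt G$ frames. A *level-$b$ interval* consists of $R$ intervals of level $b-1$. The *nominal clock* gives each block length $|z|$, except that the last block of a frame is shortened to make the frame length exactly $H$. A level-$b$ interval then has nominal length $H_b$.

Band $b\ge1$ will use *slots* of length $\lambda=W^jH_{b-1}$, for some $0\le j<W$. Our choices give $H\ge G^2$ and
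$$\begin{aligned}&c_i\le\gamma H &&\text{in band }0,\\ &G^2\le c_i\le\gamma H_b&&\text{in band }b\ge1,\\ &(D+1)\lambda\le\gamma\sigma_i&&\text{in band }b\ge1,\text{ except for gap sensors.}\end{aligned}\tag{4}$$

### C. The Plan

Set $\Lambda=\gamma^{-4}$, $\chi=\gamma^5/K$ and $\xi=\chi/((n+1)B)$. A *target* is a vector $x$ with entries in $\xi\mathbb Z\cap[0,3]$. It is the load per unit time that an interval promises to leave for slower bands. A shortfall is charged at price $\Lambda$.

A *frame plan* is a decision tree. Each node $a$ carries a block $(z'_a,z''_a)$ and a set $S_a\subseteq U_0$. It has one child for each value of $J^*$, unless the frame ends at $a$. The load of $S_a$, with fine masses rounded up to multiples of $\eta_0/n$, must be at most $z'_a$.

For a sensor $i\in U_0$, find the last ancestor $a'$ such that $P_i$ can be cut into consecutive, possibly empty, pieces contained in the successive sets from $a'$ to the parent of $a$. Let $g_{i,a}$ be the total model length of these nodes, capped at $c_i$. If there is no such ancestor, let $g_{i,a}=c_i$. With sums taken along the random branch, define
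$$\text{cost}=E\sum_a\Big[|z_a|\sum_{i\in U_0}w_ig_{i,a}+\beta\cdot z_a+\varphi(S_a)+\gamma\eta\Big],\qquad \text{supply}=E\sum_az''_a .$$
Minimizing over probability mixtures of frame plans, put
$$F_0(x)=\min\Big\{\frac{\text{cost}}H+\Lambda\Big|\Big(x-\frac{\text{supply}}H\Big)^+\Big|\Big\}.\tag{5}$$

A plan for an interval of level $b\ge1$ with target $x$ chooses targets $x_1,\dots,x_R$ for its subintervals. It also chooses a slot length $\lambda$ and, for each slot $r$, a set $S_r$ of links in band $b$. Let $\bar x_r$ be the average of the targets in slot $r$. Let $\ell_r$ be the load of $S_r$ divided by $\lambda$, with each link's contribution rounded up to a multiple of $\xi$. We require
$$\operatorname{avg}_r(\bar x_r-\ell_r)\ge x.\tag{6}$$

For a sensor $i$ in band $b$, find the last slot $r'$ such that the part of $P_i$ in band $b$ can be cut into consecutive, possibly empty, pieces contained in $S_{r'},\dots,S_{r-1}$, *each piece having a single type*. Put $g_{i,r}=\min\{c_i,\lambda(r-r')\}$, or $c_i$ if there is no such slot. Minimizing over these plans, put
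$$F_b(x)=\min\Big\{\operatorname{avg}_lF_{b-1}(x_l)+\operatorname{avg}_r\Big[\sum_{i\text{ in band }b}w_ig_{i,r}+\frac{\varphi(S_r)}\lambda+\Lambda|(\ell_r-\bar x_r)^+|\Big]\Big\}.\tag{7}$$

### D. The Policy

The policy $\hat\pi$ repeats independent level-$B$ intervals with target $0$. It follows the minimizers of (5) and (7) recursively.

At the start of a slot, the links of $S_r$ become *pending*. They wait in one queue per band and type, children before parents. To *fill an opening* of size $y$, we do the following for each type $\tau$: take pending links of that type, lowest band first, until their mass is at least $y_\tau$ or none remain.

For each frame, draw a frame plan from the optimal mixture. At node $a$, form a list in three parts:

1. the set $S_a$, children before parents;
2. the links that fill an opening of size $z''_a$;
3. copies of the filler of each cheap type $\tau$, until the load of that type is at least $z_{a,\tau}$.

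Transmit the list. Draw $J^*$ from the observed jumps, as in Lemma 6 below, and move to the corresponding child.

At the end of a level-0 interval with target $x$, make the following *extra* transmissions, in order:

1. fill an opening of size $(xH_0-\sum z'')^+$, where the sum is over the blocks of the interval;
2. transmit, in queue order, all links still pending from slots that end now;
3. sweep $U_b$ for every $b<B$ whose interval ends now.

The policy of Theorem 2 is $\hat\pi^+$.

## V. Conclusions

With a bounded number of tiers, the best causal policy on a tree of gateways can be matched to any fixed accuracy in polynomial time. The degree of the polynomial grows very quickly with $1/\varepsilon$ and $D$, so the scheme settles approximability but is not a practical scheduler. For trees that satisfy neither condition of Theorem 2, we have only the constant factor of Theorem 1. We also leave open networks in which the routes must be chosen.

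## Appendix A: Proof of Theorem 1

Let transmission $k$ of a policy start at $t_k$ and last $Y_k$. Let $N$ be the number that start before $T$. Since $\sum_{k\le N}\min\{Y_k,1\}\le T+1$, Wald's identity shows that $E[N]$ grows at most linearly in $T$. For any $y>0$,
$$E[Y_N^2]\le y^2+E[N]\max_vE[X_v^2;\,X_v>y].$$
Hence $E[Y_N^2]=o(T)$ and $E\sum_{k\le N}Y_k=T+o(T)$. The expected fees equal $E\sum_{k\le N}Y_k^2/2$.

**Proof of Lemma 1.** The area under $\Delta_i$ during transmission $k$ is $Y_k\Delta_i(t_k)+Y_k^2/2$. Once $t_k\ge c_i$, we have $g^Y_{i,k}\le\Delta_i(t_k)$. This proves the first claim.

For the second, condition on the run of $\pi$, which is independent of the sweeps. Fix $i$ and $k$, and write $g=g^Y_{i,k}$. Give every instant of $\pi^+$ a *position*. This is its time in $\pi$, or the due time if the instant lies in an inserted transmission. Transmissions due in an interval of length $y$ have expected total duration at most $\rho y$. An open interval longer than $c_i$ contains the due times of a full sweep that serves $i$.

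It follows that $i$ is served between any instant of position less than $t_k-g$ and the start of transmission $k$. If $g<c_i$, then $\pi$ provides the service. Otherwise a sweep does. We count unserved pairs in three cases.

1. The later instant lies in transmission $k$ of $\pi$. The expected measure is at most $(1+\rho)Y_kg+Y_k^2/2$.
2. The later instant is inserted, with position in $[t_k,t_{k+1})$, and the earlier one belongs to $\pi$. The expected measure is at most $\rho Y_k(g+Y_k)$.
3. The later instant is as in case 2, and the earlier one is also inserted. Their due times differ by at most $c_i$.

In case 3, fix the later transmission, of link $v$. The earlier transmissions of pattern $j$ in this range have expected duration at most $c_im_j/\alpha_j$. For a different pattern, this follows from independence of the phases. For the same pattern, it holds because their shares lie wholly in an interval of length $c_i$. The transmission therefore contributes at most $\mu_v\rho c_i+\nu_v/2$, and case 3 contributes at most $(\rho^2c_i+\rho/2)Y_k$.

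Add the three bounds, sum over $k\le N$, and average over $i$. The pairs counted include all unserved pairs up to true time $T$. ∎

**Proof of Theorem 1.** Take a policy with finite AoI $A$. Let $N_v$ count the transmissions of $v$ that start before $T$. Their start times cut $[0,T]$ into at most $N_v+1$ intervals. If $v\in P_i$, every pair in the interior of one interval is unserved. By convexity, the expected area of sensor $i$ is at least $T^2/(2(E[N_v]+1))$.

Put $p_i=\max_{v\in P_i}T/(E[N_v]+1)$. This is nondecreasing away from the monitor, and $\sum w_ip_i\le2A+o(1)$. Wald's identity gives
$$\sum_v\mu_vE[N_v]=T+o(T),\qquad \sum_v\nu_vE[N_v]\le2AT+o(T).$$
Thus $\sum\mu_v/p_v\le1+o(1)$ and $\sum\nu_v/p_v\le2A+o(1)$. Letting $T\to\infty$, each of the three terms of $\Phi$ is at most $2A$.

For the upper bound, take $\alpha_j=2^j$. Then $\rho$ and $\bar c$ are $O(1)$ by (1). Let $\pi$ repeat a link that minimizes $\nu_v/\mu_v$. We have $\Psi(\pi)\le\bar c+1/2$, so Lemma 1 gives $\bar\Delta^{\pi^+}=O(1)=O(\Phi)$. ∎

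## Appendix B: Proof of Theorem 2

In our time unit, $1/12\le\bar\Delta^*\le C_0$. The theorem rests on three lemmas.

**Lemma 2.** *For fixed $\varepsilon$ and $D$, all values $F_b(x)$ and their minimizers can be computed in polynomial time.*

**Lemma 3.** *If the tree has $D$ tiers, or all bands $b\ge1$ are empty, then $F_B(0)\le\bar\Delta^*+O(\varepsilon)$.*

**Lemma 4.** *If $F_B(0)=O(1)$, then $\Psi(\hat\pi)\le F_B(0)+O(\varepsilon)$.*

We first prove two tools. One shows that a small change of clock has little effect on capped areas. The other matches a list of transmissions to a block.

**Lemma 5.** *Let a run and two clocks $Y,Z$ be adapted to a filtration, and let the run end at a stopping time of finite mean. Suppose $Z_k-Y_k=A_k+M_k$, where the $M_k$ are martingale differences, and*
$$E\sum Y_k=O(T),\qquad E\sum Y_k^2=O(c_iT),$$
$$E\sum|A_k|=O(\gamma T),\qquad E\sum M_k^2=O(\gamma c_iT).$$
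*Then $|E\,Q_i(Z)-E\,Q_i(Y)|=O(\varepsilon^2c_iT)$.*

By (3), such errors sum to $O(\varepsilon T)$ when weighted by the $w_i$.

*Proof.* Drop the index $i$ and write
$$Q(Z)-Q(Y)=\sum_k(Z_k-Y_k)g^Z_k+\sum_kY_k(g_k^Z-g_k^Y).$$
Since $g^Z_k\in[0,c]$ is known before step $k$, the first sum has expectation $O(\gamma cT)$ in absolute value.

Cut the time axis of $Y$ into windows of length $c$. Assign each step to the window in which it starts, and number only the nonempty windows. Let $L_j$ be the total $Y$-length of the steps of window $j$. Let $d_j$ be the largest value of $|\sum(Z_k-Y_k)|$ over consecutive steps of that window, capped at $c$.

Let $k$ be a step of window $j$. Going back from $k$, we reach step $\kappa$ or accumulate $Y$-length $c$ within the last three nonempty windows. If $\kappa$ does not exist, both ages equal $c$. In all cases,
$$|g^Z_k-g^Y_k|\le d_j+d_{j-1}+d_{j-2}.$$
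The steps of a window other than the last have total length at most $c$. So $\sum L_j^2\le2c\sum Y_k+2\sum Y_k^2$, which has expectation $O(cT)$. Windows begin and end at stopping times, so Doob's inequality gives
$$E\sum_jd_j^2\le2c\,E\sum|A_k|+32\,E\sum M_k^2=O(\gamma cT).$$
By Cauchy–Schwarz, the second sum has expected absolute value $O(\sqrt\gamma\,cT)$. ∎

**Lemma 6.** *Let $z$ be the total of a block. Let $\mathcal L$ be a list of mass $s$, where $s\le3\eta$ or $\mathcal L$ has at most one entry, and put $e=|\mathrm{load}(\mathcal L)-z|$. Let the jumps of its entries be independent with their true distributions. Transmit $\mathcal L$ either in full or up to and including its first nonzero jump. Let $Y$ be the resulting rounded duration, and let*
$$M=\sum_{\text{transmitted}}\big(\tilde X_v-J_v-r_v\big),\qquad r_v=E[\tilde X_v-J_v].$$
*Then $J^*$ can be drawn, from the observed jumps and fresh randomness, so that it has its model distribution and*
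$$E|Y-Y^*-M|=O(\gamma s+e/\gamma^2).$$

*Proof.* Let $q_h=\sum_{v\in\mathcal L}P[J_v=h\gamma]$ and $q_h^*=P[J^*=h\gamma]$. The definition of $\theta$ gives
$$\sum_{h\ge1}|q_h-q^*_h|\le\eta\gamma^{-2}s+e/\gamma=\gamma^2s+e/\gamma.\tag{8}$$
Let $J$ be the first nonzero jump, or $0$ if there is none. If $\mathcal L$ has at most one entry, then $P[J=h\gamma]=q_h$. Otherwise
$$\sum_{h\ge1}|P[J=h\gamma]-q_h|\le(s/\gamma)^2\le3\gamma^2s.$$
Jumps are at most $1/\gamma$. A maximal coupling therefore gives $E|J-J^*|=O(\gamma s+e/\gamma^2)$.

The entries after the first nonzero jump have expected mass at most $3\gamma^3s$. So $Y-M$ is within $O(\gamma s)$ in mean of $J+\sum_{v\in\mathcal L}r_v$. Finally, $\sum_{v\in\mathcal L}r_v=s-\sum_hh\gamma q_h$. By (8), this differs from $|z|-E[J^*]$ by $O(\gamma s+e/\gamma^2)$. ∎

In both applications below, transmitted durations have their true distributions given the past. Since $0\le\tilde X_v-J_v<\gamma$, the terms $M$ are martingale differences whose second moment is at most $\gamma$ times the expected transmitted mass. The terms $J^*-E[J^*]$ are also martingale differences, with conditional second moment at most $|z|/\gamma$.

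This gives the following consequence of Lemmas 5 and 6 and of (4).

**(C)** Suppose that, in expectation, the total mass is $O(T)$, the squared rounded lengths of the steps sum to $O(T)$, and $\sum e=O(\gamma^3T)$. Suppose that steps outside blocks have expected total mass $O(\gamma T)$, and give them model and nominal length zero. Replace the rounded clock by the model clock for band $0$, and by the nominal clock for the other bands. Then the expected weighted capped area changes by $O(\varepsilon T)$. The expected total lengths of the three clocks differ by $O(\gamma T)$.

For the nominal clock we used $c_i\ge G^2\ge\gamma^{-2}$, and that shortening removes at most $1/\gamma\le\gamma H$ per frame.

**Proof of Lemma 2.** Here "bounded" means bounded in terms of $\varepsilon$ and $D$. Every block has $|z|\ge\eta_0$. Hence there are boundedly many decision trees of blocks, each of bounded size. The number of slots in an interval is also bounded.

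Fix a decision tree or a slot length, and call its nodes or slots *positions*. They are ordered by ancestry or by time. We must choose, for each link $v$ of the band, the set $I_v$ of positions that contain it. Let $\mathcal R_v$ be the set of pairs $(a,a'')$ such that the part of $P_v$ in the band can be placed legally with its first link at $a$ and its last at $a''$.

If $v$ has no parent link in the band, then $\mathcal R_v=\{(a,a):a\in I_v\}$. If its parent link is $u$, then
$$\mathcal R_v=\{(a,a''):a\in I_v\text{ and }a\preceq a'\text{ for some }(a',a'')\in\mathcal R_u\}.$$
For slots, we require $a\prec a'$ when $u$ and $v$ have different types. There are boundedly many such relations, and $\mathcal R_i$ determines all the planned ages of sensor $i$.

The rounded loads, listed by position and type, form an array of bounded dimension. Each entry has polynomially many possible values. Work upward from the leaves. For every link $v$, relation of its parent, and load array, store the least total of the age and $\varphi$ terms in the subtree of $v$ within the band. To compute it, enumerate $I_v$ and merge the children one at a time by adding load arrays. Merge the components of the band in the same way.

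This yields the cheapest sets for every load array. Supply depends only on the tree of blocks, so (5) becomes a linear program of bounded size. In (7), enumerate the slot length, the load array and the $R$ targets. There are polynomially many choices and polynomially many pairs $(b,x)$. ∎

**Proof of Lemma 3.** Fix $\pi$ with $\bar\Delta^\pi\le\bar\Delta^*+\varepsilon$, and draw its private randomness at time zero.

*Step 1: turning the run into blocks.* Cut the transmissions into nonempty groups. Close a group as soon as its rounded duration reaches $\gamma$, or when the next link would raise its mass above $\eta$. In particular, a nonzero jump closes the group.

We generate each group as follows. If its first link has mass above $\eta$, the list $\mathcal L$ is that link alone, and we transmit it. Otherwise, follow $\pi$ with durations drawn conditionally on zero jumps until the group would close. This gives a list $\mathcal L$ of mass at most $\eta$. Now draw the jumps of its entries independently, with their true distributions. Stop at the first nonzero jump, and redraw the duration of that entry given its jump. This procedure preserves the law of the run. Given $\mathcal L$, each entry is transmitted with probability at least $1-\gamma^3$.

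Let $S$ be the set of entries of $\mathcal L$ in $U_0$. Let $z'$ and $z''$ be the loads, with multiplicity, of the entries inside and outside $U_0$. Round their fine coordinates up to multiples of $\eta_0$, and add $\eta_0$ to each nonzero fine coordinate of $z'$. This gives a block in which $S$ fits, with $e\le3\eta^2$. Draw its model jump by Lemma 6.

Arrange the blocks into frames and intervals. For large $T$, stop at the end of the first level-$B$ interval that ends after true time $T$. The number of transmissions after $T$ is bounded independently of $T$. By Lemma 1, the expected weighted capped area plus fees is at most $(\bar\Delta^*+2\varepsilon)T$.

By (2), the expected transmitted mass is $(1+O(\gamma))T$. Each group has rounded duration at least $\gamma$, or it and the next have mass above $\eta$. So the expected number of groups is $O(T/\eta)$, and $E\sum e=O(\eta T)$.

*Step 2: changing clocks.* By (2) and Lemma 5, passing to rounded durations costs $O(\varepsilon T)$.

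Next take the groups as steps. Every transmission starts within rounded time $\gamma$ of the start of its group. So the capped age of a group exceeds that of its first transmission by at most $\gamma$.

We also charge each later transmission of the group the age of the first. In expectation, its duration may be replaced by its mass. The added cost is then at most $\eta$ times the total decrease of the capped age. That decrease is at most $c_i$ plus the total rounded duration. Thus grouping costs $O(\gamma T)$.

A group lasts at most $\gamma$ before its last transmission, so the squared lengths have expected sum $O(T)$. Hence (C) applies. In the model and nominal clocks, the expected weighted capped area plus fees is at most $(\bar\Delta^*+O(\varepsilon))T$. The expected nominal length is $(1+O(\gamma))T$.

*Step 3: frames.* Given the past and the current block and set $S$, the model jump has its prescribed distribution. Draw in advance the choice of block and set for each possible history within a frame. This shows that, conditionally on its past, the frame has the law of a mixture of frame plans.

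The planned age $g_{i,a}$ can exceed the capped age in the model clock only for blocks that start within model time $c_i$ of the start of the frame. By (4), this costs at most $\bar c(\gamma H+2/\gamma)=O(\varepsilon H)$ per frame in expectation.

The expected fees of the lists are at most $1+O(\gamma)$ times those of the transmitted links. Rounding $z$ adds at most $3\eta^2\gamma^{-3}=3\gamma\eta$ per block to $\beta\cdot z$. This and the charge $\gamma\eta$ per block total $O(\gamma T)$. Up to $O(\gamma T)$, the fees of the run therefore pay for all terms $\beta\cdot z+\varphi(S)+\gamma\eta$, and also for $\varphi_v$ on every transmission outside $U_0$.

For a level-$b$ interval $I$, let $y(I)$ be the load of its transmissions outside $U_b$, divided by $H_b$. Then $|y(I)|\le2$. Give $I$ the target
$$x(I)=\lceil y(I)\rceil_\xi+(2-b/B)\chi\mathbf 1,\tag{9}$$
where $\lceil\cdot\rceil_\xi$ rounds each entry up to a multiple of $\xi$. Note that $x(I)\le y(I)+3\chi\mathbf 1$.

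At level $0$, use in (5) the average of the conditional mixtures of the $\sqrt G$ frames of $I$. The realized $\sum z''$ is at least $H_0y(I)$. Its difference from the sum of the conditional supplies is a martingale with $\sqrt G$ increments, each at most $2H$ per coordinate. The expected shortfall charge is thus at most
$$\Lambda(3K\chi+2KG^{-1/4})=O(\gamma).$$

*Step 4: slower bands.* Fix a realization and an interval $I$ of level $b\ge1$. We construct a plan for (7), using the targets (9). If the band is empty, take empty sets. Otherwise let
$$d(v)=D-(\text{number of maximal runs of equal type in }P_v).$$
Then $0\le d(v)<D$. Along a route, $d$ increases by one at each change of type and is otherwise constant.

If $v$ in band $b$ is transmitted in slot $r$, put it in $S_{r+d(v)}$, with indices taken cyclically in $I$. Links that followed each other along a route stay in order, and they can now share a slot only if they have the same type. We must choose $\lambda$ so that these delays barely disturb the loads.

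For subinterval $l$, let $f_{\tau,d}(l)$ be the transmitted mass of band-$b$ links of type $\tau$ and delay $d$, divided by $H_{b-1}$. Put
$$p=\operatorname{avg}_l\sum_{\tau,d}f_{\tau,d}(l),\qquad \|f\|^2=\operatorname{avg}_l\sum_{\tau,d}f_{\tau,d}(l)^2\le2p .$$
Let $f^{(j)}$ be the average of $f$ over aligned groups of $W^j$ subintervals. The differences $f^{(j)}-f^{(j+1)}$ are orthogonal. Hence some $j<W$ has $\|f^{(j)}-f^{(j+1)}\|^2\le2p/W$. Take $\lambda=W^jH_{b-1}$.

Let $\mathsf S$ shift each coordinate $(\tau,d)$ cyclically by $d$ slots. It preserves the norm. Since $f^{(j+1)}$ is constant on groups of $W$ slots, we have $\|\mathsf Sf^{(j+1)}-f^{(j+1)}\|^2\le4Dp/W$. The triangle inequality gives
$$\|\mathsf Sf^{(j)}-f^{(j)}\|^2=O(Dp/W).\tag{10}$$

Let $\delta_{r,\tau}$ be the value of $\sum_d(\mathsf Sf^{(j)}-f^{(j)})_{\tau,d}$ in slot $r$. Rounding adds at most $n\xi$ to each entry of $\ell_r$. The margin in (9) at level $b-1$ is at least $\chi+(n+1)\xi$. Therefore
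$$(\ell_r-\bar x_r)^+_\tau\le(\delta_{r,\tau}-\chi)^+\le\delta_{r,\tau}^2/\chi .$$
By (10) and Cauchy–Schwarz, the shortfall charge in (7) is
$$O\big(\Lambda D^2p/(W\chi)\big)=O(\gamma p).$$
The time averages of $p$ sum to at most $2$ over all bands. So these charges total $O(\gamma)$, however many bands there are.

Cyclic shifts preserve total load. Since $\chi/B=(n+1)\xi$,
$$\operatorname{avg}_r(\bar x_r-\ell_r)\ge y(I)+\big((2-b/B)\chi+\xi\big)\mathbf 1\ge x(I).$$
Thus (6) holds. The terms $\varphi(S_r)$ were paid for in Step 3.

It remains to compare ages. Suppose that slot $r-D$ starts at least $c_i$ after the start of $I$. Let one of its blocks have nominal capped age $g<c_i$. Then $i$ is served within slots $r',\dots,r-D$ of $I$, where $\lambda(r-D-r'-1)\le g$. After the delays, the links of that service in band $b$ lie legally in $S_{r'},\dots,S_{r-1}$. Hence
$$g_{i,r}\le g+(D+1)\lambda .$$
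This also holds when $g=c_i$. For a sensor outside the gaps, (4) shows that the excluded slots form an $O(\gamma)$ fraction of $I$. Its average planned age therefore exceeds its average nominal capped age by $O(\gamma c_i)$. A gap sensor has planned age at most $c_i$. By (3), the weighted excess over all bands is $O(\varepsilon)$.

Finally, $F_B(0)\le F_B(x(I))$ for every level-$B$ interval $I$. Unroll (7), sum over these intervals, and take expectations. We obtain
$$(1-O(\gamma))\,T\,F_B(0)\le(\bar\Delta^*+O(\varepsilon))\,T.$$
This proves the lemma. ∎

**Proof of Lemma 4.** Consider one level-$B$ interval of $\hat\pi$. Put $T=H_B$ and $F=F_B(0)$. By Lemma 6, its frames follow their mixtures independently. Unrolling (7) expresses $FT$ as a sum of nonnegative terms: expected frame costs, age and $\varphi$ terms of the slots, and shortfall charges.

*Step 1: extra transmissions.* For an opening of size $y$, let $y^{(b)}$ be the positive part of $y$ minus the load that it takes from bands $1,\dots,b$. We claim that the openings in a level-$b$ interval with target $x$ satisfy
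$$\sum y^{(b)}\ge xH_b .$$
At level $0$, the extra opening ensures this. At level $b$, band $b$ takes at most $\sum_r\lambda\ell_r$, so the claim follows from (6) by induction.

Suppose that a queue of band $b$ and type $\tau$ is still nonempty after the last opening of slot $r$. Then every opening in that slot took at least $y^{(b-1)}_\tau$ from it. So the load left at the end of the slot is at most $\lambda(\ell_r-\bar x_r)^+$.

The extra opening of a level-0 interval takes expected mass at most
$$H_0|(x-\text{supply}/H)^+|+2KH_0G^{-1/4}+K/\gamma .$$
The second term bounds the fluctuation of the supply, and the third bounds overfilling. Extra transmissions of pending links thus have expected total mass at most $FT/\Lambda+O(\gamma^5T)=O(\gamma^4T)$. By (1), the sweeps of the sets $U_b$ have total mass and fees $O(T/G)$.

*Step 2: lists and fees.* In a list, the load of a coarse type is at most $z_\tau$. That of a fine type is at most $z_\tau+\eta_0$, and is zero if $z_\tau=0$. The load of a cheap type is at least $z_\tau$. So each list has mass at most $3\eta$ or at most one entry. Its mismatch $e$ is at most $\eta^2$ plus the mass of $z$ on types that are not cheap.

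The charge $\gamma\eta$ limits the expected number of blocks to $O(T/(\gamma\eta))$. The charge $\beta\cdot z$ limits the expected mass on types that are not cheap to $O(\gamma^3T)$. Hence $E\sum e=O(\gamma^3T)$, and the expected total mass is $O(T)$.

Every occurrence of a link in a visited set $S_a$ or in a set $S_r$ is transmitted once, and the plan pays its $\varphi_v$. Fillers have $\varphi_v=0$. The $\beta$ part of the fees of a list is at most
$$\beta\cdot z+\gamma^{-3}\eta^2=\beta\cdot z+\gamma\eta,$$
which the plan also pays. By Step 1, the remaining fees are $O(\gamma T)$ in expectation. In particular, the expected sum of the squared true durations is $O(T)$.

*Step 3: ages.* By (2) and Lemma 5, we may pass from true to rounded durations at cost $O(\varepsilon T)$.

Now take each list as one step and each extra transmission as one step. The capped age at a transmission is at most that of its step plus the time elapsed within the step. For a list of mass $s$ with several entries, this adds at most $s^2\le3\eta s$ in expectation. The second moment of its length is at most $s^2+\sum_{v\in\mathcal L}\nu_v$. So (C) applies.

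A set $S_a$ is transmitted children before parents. A sensor in band $0$ therefore has capped age at most $g_{i,a}$ in the model clock.

In band $b\ge1$, each piece of a route has one type and waits in one queue. It is transmitted in order by the end of its slot. The sweep of $U_{b-1}$ at the end of the last of these slots completes the route. So during slot $r$ the nominal capped age is at most $\min\{c_i,g_{i,r}+\lambda\}$. By (3) and (4), the weighted excess over $g_{i,r}$ is $O(\varepsilon)$.

The expected weighted capped area plus fees is thus at most $(F+O(\varepsilon))T$. This bound starts every age at its cap, so it holds whatever preceded the interval. By (C), the expected true length is at least $(1-O(\gamma))T$. Successive intervals are independent and identically distributed. The renewal-reward theorem gives $\Psi(\hat\pi)\le F+O(\varepsilon)$. ∎

**Proof of Theorem 2.** In case (i), Lemma 3 applies directly.

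In case (ii), let $\mu_{\min}=\min_v\mu_v$. Since $w_v\ge1/(Dn)$, Cauchy–Schwarz gives
$$1\ge\Gamma(\mu)^2\ge\Big(\sum_v\sqrt{w_v\mu_v}\Big)^2\ge n\mu_{\min}/D .$$
Hence $\sum_v(\mu_v+\nu_v)\le2D^3\le G^2$. Before choosing the gaps, replace each $\sigma_v$ by $\min\{\sigma_v,G^2\}$. This preserves (1) and puts every link in band $0$. So Lemma 3 applies again.

In both cases, Lemmas 1, 3 and 4, together with (3), give
$$\bar\Delta^{\hat\pi^+}\le(1+O(\varepsilon))(\bar\Delta^*+O(\varepsilon))+O(\varepsilon)=(1+O(\varepsilon))\bar\Delta^* .$$

Lemma 2 computes the policy in polynomial time. To run it, we keep the tables, one position per level, the queues, a counter for fillers, and the next due time of each sweep. By (1), $U_0$ is nonempty for small $\varepsilon$, so every level-0 interval contains a transmission. Each decision therefore takes polynomially many operations. Rescaling $\varepsilon$ completes the proof. ∎
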